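\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\floatname{algorithm}{Procedure}

\newcommand\K{\mathbb{K}}
\newcommand\CC{\mathbb{C}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\DD{\mathbb{D}}
\newcommand\Span[1]{\langle #1\rangle}
\newcommand\KX{\K\Span{X}}
\newcommand\Kt{\K\Span{t}}
\newcommand\BH{\mathcal{B}(H)}
\newcommand\PP{\mathcal{P}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Expressing hereditary properties of bounded operators by finitely many identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

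\begin{document}
\maketitle

\begin{abstract}
  We determine which hereditary properties of bounded operators can be
  expressed by finitely many identities. A set of tuples of operators on a
  separable infinite-dimensional Hilbert space is called Diophantine if it
  is a projection of the solution set of finitely many noncommutative
  polynomials over $\mathbb{Q}(i)$, with neither adjoints nor norms
  allowed. It is called hereditary if it is preserved by bounded
  homomorphisms. In analogy with Matiyasevich's theorem, we prove that a
  hereditary set is Diophantine if and only if it is defined by a
  polynomial growth condition on a partial computable family of
  polynomials. For hereditary sets generated by a sequence of tuples with
  computable norms, this is equivalent to nuclearity of the associated
  topology. Without assuming heredity, we show that the sets of scalar
  points of Diophantine sets are exactly the effective $F_\sigma$ sets. For
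  example, identities with integer coefficients can express $T=\pi$,
  $S=e^T$, and polynomial growth of the powers of $T$, but no finite system
  of the above kind expresses that the powers of $T$ are bounded.
\end{abstract}

\section{Introduction}

Many properties of a linear operator assert that it satisfies some
identities together with suitable auxiliary operators. For instance, $T$
has an inner inverse if $TYT=T$ for some $Y$. Descriptions of this kind are
the input for proving statements about operators by computer algebra. In
the framework of Raab, Regensburger, and Hossein Poor~\cite{RRH} and its
extension by Chenavier, Hofstadler, Raab, and Regensburger~\cite{CHRR},
identities become noncommutative polynomials, a labelled quiver records the
spaces between which the operators act, and claims are derived by
polynomial computations. A property is accessible to these methods only
once it has been brought into this form. So, their scope depends on which
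properties can be expressed by finitely many identities at all.

We study this question for bounded operators on a separable
infinite-dimensional Hilbert space $H$. Borrowing a term from number
theory, we call a set of tuples $T\in\BH^d$ \emph{Diophantine} if it
consists of the tuples that can be completed by auxiliary bounded operators
to a solution of a fixed finite system of polynomials over
$\mathbb{Q}(i)$. As in~\cite{CHRR}, the polynomials involve sums and
products only. We call a set \emph{hereditary} if it is preserved by
bounded homomorphisms, such as a similarity or the restriction to an
invariant subspace. Solution sets are hereditary, and so are the usual
properties concerning growth, stability, or the existence of a functional
calculus. Precise definitions are given in Section~\ref{sec:prelim}.

Our main result, Theorem~\ref{thm:main}, states that a hereditary set is
Diophantine if and only if there is a partial computable family of
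polynomials $p_{k,n}$ such that the set consists of the tuples $T$ with
\[
 \exists a\ \ \forall k\geq a\ \ \forall n:\qquad \|p_{k,n}(T)\|\leq(k+n)^a .
\]
In Section~\ref{sec:construction}, we turn any such condition into finitely
many identities on a quiver with two vertices. This part works on all
Banach spaces. For the converse, we attach in Section~\ref{sec:seminorms} a
sequence of seminorms to a system of identities, and in
Section~\ref{sec:tests} we give a procedure that extracts the polynomials
$p_{k,n}$ from it. The procedure also yields a criterion that does not
mention growth: a hereditary set generated by a sequence of tuples with
computable norms is Diophantine if and only if the topology it induces on
polynomials is nuclear, see Theorem~\ref{thm:nuclear}. Two further results
hold for all Diophantine sets, hereditary or not. They satisfy an analogue
of Montel's theorem, see Corollary~\ref{cor:montel}, and their sets of
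scalar points are exactly the effective $F_\sigma$ subsets of $\CC^d$, see
Section~\ref{sec:scalars}.

Computations with noncommutative polynomials were applied to matrix and
operator identities by Helton, Stankus, and Wavrik~\cite{HSW}. Claims that
assert the existence of operators are treated in~\cite{HRR1}, and
\cite{HRR2} gives a semi-decision procedure for the first-order statements
that hold in all preadditive semicategories. For the relation between
ideals and their matrix zeros, see the survey~\cite{Volcic}. These works
concern the consequences of given identities. We are not aware of an
earlier description of the properties that identities can define in the
ring $\BH$.

The models for such a description are the theorem of Davis, Putnam,
Robinson, and Matiyasevich~\cite{Matiyasevich}, Higman's embedding
theorem~\cite{Higman}, which we use, and finite axiomatizability by
additional predicates~\cite{CraigVaught}. In these theorems, computability
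is essentially the only restriction. For bounded operators, nuclearity
enters as a second one. That finitely generated algebras lead to nuclear
topologies is known from the theory of free entire functions,
see~\cite{Taylor,Pirkovskii}; our contribution is the converse direction
and the exact effective condition. If adjoints are allowed, classes of
operators preserved by $*$-homomorphisms have been described by relations
that are continuous rather than polynomial~\cite{Hadwin,Loring}, and norms
in effectively presented $C^*$-algebras are known to be computable from
above~\cite{FNT,Fox}.

The following example will accompany the definitions and results below.

\begin{example}\label{ex:running}
  Consider the linear system $\xi_{n+1}=T\xi_n$ with $T\in\BH$ and three
  successively weaker notions of stability:
  \begin{enumerate}
  \item[(S1)] $\|T^n\|$ decays exponentially, i.e., the spectral radius of
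    $T$ is less than $1$;
  \item[(S2)] $\|T^n\|$ is bounded;
  \item[(S3)] $\|T^n\|$ grows at most polynomially.
  \end{enumerate}
  With adjoints, (S1) is classically expressed by solvability of the Stein
  equation $Y^*Y-T^*Y^*YT=1$. Without adjoints, none of the three
  conditions looks algebraic. We will see that (S1) and (S3) are
  Diophantine, whereas (S2), which lies between them, is not.
\end{example}

\section{Preliminaries}
\label{sec:prelim}

This section introduces the classes of sets that we compare. We fix the
field $\K:=\mathbb{Q}(i)$ and a separable infinite-dimensional complex
Hilbert space $H$. For a finite alphabet $X$, we denote by $\Span{X}$ the
set of monomials, by $|\mu|$ the length of $\mu\in\Span{X}$, by $\KX$ the
free algebra, and by $(F)$ the two-sided ideal generated by
$F\subseteq\KX$. The letters $t=(t_1,\dots,t_d)$ stand for the operators
whose properties we want to express. All operators are bounded, and the
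norm of a tuple is the largest norm of its components.

\begin{definition}
  Let $X$ contain $t_1,\dots,t_d$ and let $F\subseteq\KX$. A
  \emph{solution} of $F$ is a tuple $A\in\BH^X$ with $f(A)=0$ for all
  $f\in F$. We set
  \[
   D(F):=\{(A_{t_1},\dots,A_{t_d})\ |\ A\text{ is a solution of }F\}.
  \]
  A subset of $\BH^d$ is \emph{Diophantine} if it equals $D(F)$ for some
  finite $X$ and $F$.
\end{definition}

Finite intersections and projections of Diophantine sets are Diophantine.
If $A$ satisfies $F$ on some nonzero separable Hilbert space $G$, then
$A\otimes1$ is a solution on $G\otimes\ell^2\cong H$, with the same norms
$\|h(A)\|$ for all polynomials $h$. We call it the \emph{amplification} of
$A$.

\begin{definition}
  A tuple $S\in\BH^d$ is \emph{dominated} by $T\in\BH^d$ if there is a
  constant $K$ such that $\|p(S)\|\leq K\|p(T)\|$ for all $p\in\Kt$. The
  \emph{hull} of $\PP\subseteq\BH^d$ is the set of tuples dominated by some
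  element of $\PP$. We call $\PP$ \emph{hereditary} if it equals its hull.
\end{definition}

A family of polynomials is \emph{partial computable} if its terms are
produced from their indices by an algorithm that need not halt. If it does
not halt, the term is undefined. Conditions on the terms of such a family
always refer to the defined terms only.

\begin{definition}\label{def:tempered}
  A \emph{test family} is a partial computable family
  $(p_{k,n})_{k,n\geq1}$ in $\Kt$. A tuple $T$ of operators on a Banach
  space \emph{passes} it if there is an integer $a\geq1$ such that
  \[
   \|p_{k,n}(T)\|\leq(k+n)^a\qquad\text{for all $k\geq a$ and all $n$.}
  \]
  A subset of $\BH^d$ is \emph{tempered} if it is the set of all tuples
  passing some fixed test family.
\end{definition}

Since $k+n\geq2$, a constant factor or finitely many exceptions can be
absorbed by increasing $a$. In particular, tempered sets are hereditary. If
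$p_{k,n}=p_n$ does not depend on $k$, then passing just means that
$\|p_n(T)\|$ grows at most polynomially.

\begin{example}\label{ex:tests}
  Property (S3) of Example~\ref{ex:running} is tempered with $p_n=t^n$. By
  the spectral radius formula, (S1) is tempered with
  $p_{k,n}=(1+1/k)^nt^n$. Nilpotency is tempered with $p_{k,n}=2^nt^k$. The
  conditions $T=\pi\cdot1$ and $T_2=e^{T_1}$ are tempered with
  \[
   p_n=2^n(t-\pi_n)\qquad\text{and}\qquad
   p_n=2^n\Big(t_2-\sum_{j\leq r_n}\frac{t_1^j}{j!}\Big),
  \]
  respectively, where $\pi_n\in\mathbb{Q}$ and $r_n$ are computed such that
  $|\pi-\pi_n|\leq2^{-n}$ and $\sum_{j>r_n}n^j/j!\leq2^{-n}$.
\end{example}

Finally, we need sequences of seminorms. Seminorms on $\K$-vector spaces
are understood w.r.t.\ the complex absolute value.

\begin{definition}\label{def:scale}
  Let $U$ be a recursively enumerable subspace of a finite product of free
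  algebras over $\K$. A \emph{scale} on $U$ is a sequence of seminorms
  $|\cdot|_1\leq|\cdot|_2\leq\dots$ on $U$.
  \begin{enumerate}
  \item It is \emph{computable} if $|u|_k$ can be computed from $u$ and $k$
    to any prescribed precision.
  \item It is \emph{nuclear} if for all $k$ and $\delta>0$ there are
    $l\geq k$ and $c\geq1$ such that the following holds for
    $0<\eps\leq1$: any subset of $\{u\ |\ |u|_l\leq1\}$ whose elements are
    pairwise more than $\eps$ apart w.r.t.\ $|\cdot|_k$ has at most
    $2^{c\eps^{-\delta}}$ elements.
  \item If $U=\Kt$, a tuple $T\in\BH^d$ is \emph{continuous} for the scale
    if there are $k$ and $K$ with $\|p(T)\|\leq K|p|_k$ for all $p$.
  \end{enumerate}
\end{definition}

Point 2 is Mityagin's entropy criterion~\cite{Mityagin} for nuclearity of
the completion of $U$. We only use it as a definition. By rescaling, it is
unchanged if the scale is replaced by an \emph{equivalent} one, i.e., if
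every seminorm of either scale is bounded by a multiple of a seminorm of
the other.

\section{Identities for growth conditions}
\label{sec:construction}

In this section, we show that tempered sets are Diophantine. The idea is to
store all intermediate results of the evaluation of the test polynomials on
the diagonals of two auxiliary operators, and to address their entries by a
finitely presented group. We use Higman's theorem~\cite{Higman} that every
finitely generated group with a recursively enumerable set of defining
relations embeds in a finitely presented group. We set
$\Omega_0:=\{1,2,\dots\}\times\ZZ$ and $o:=(1,0)$.

\begin{lemma}\label{lem:group}
  Let $\alpha_1,\dots,\alpha_r$ be computable permutations of $\Omega_0$
  that generate a transitive group. Then, there is a finitely presented
  group $\Gamma$ acting on a countable set $\Omega\supseteq\Omega_0$ such
  that each $\alpha_j$ is the restriction of an element of $\Gamma$ and the
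  stabilizer of $o$ is finitely generated.
\end{lemma}

\begin{proof}
  The free group $\Phi$ on $g_1,\dots,g_r$ acts on $\Omega_0$ via
  $g_j\mapsto\alpha_j$. Let $\Lambda$ be the free group with basis
  $(z_\omega)_{\omega\in\Omega_0}$ and form $\Lambda\rtimes\Phi$ with
  $gz_\omega g^{-1}=z_{g\omega}$. By transitivity, this group is generated
  by $g_1,\dots,g_r,z_o$. Its word problem is solved by moving the letters
  of $\Phi$ to the right and reducing freely. Hence, it embeds in a
  finitely presented group $\Gamma$. Let $\Omega:=\Gamma/\Phi$ and identify
  $\omega\in\Omega_0$ with $z_\omega\Phi$. These cosets are distinct since
  $\Lambda\cap\Phi$ is trivial, and
  $g_jz_\omega\Phi=z_{\alpha_j\omega}\Phi$. The stabilizer of $o$ is
  $z_o\Phi z_o^{-1}$.
\end{proof}

We evaluate polynomials with two registers. An \emph{instruction} $\iota$
replaces the pair $(x,y)$ by a pair $\iota(t;x,y)$ from the following
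finite list, where $1\leq j\leq d$:
\begin{gather*}
  (x,y),\quad(0,0),\quad(1,y),\quad(x/2,y),\quad(-x,y),\\
  (ix,y),\quad(t_jx,y),\quad(x,x+y),\quad(x,2y).
\end{gather*}
We call the first two \emph{wait} and \emph{reset}. Let
$\DD:=\ZZ[i,1/2]$.

\begin{lemma}\label{lem:program}
  Given $n\geq1$ and $p\in\DD\Span{t}$, one can compute a finite sequence
  of instructions that starts with reset and ends with $y=p$, such that all
  values taken by the registers satisfy
  \[
   \|x(T)\|\leq1\quad\text{and}\quad\|y(T)\|\leq\max(1,\|p(T)\|)
  \]
  for all tuples $T$ of norm at most $n$ on any Banach space.
\end{lemma}

\begin{proof}
  Write $2^ep=\sum_{l=1}^Lu_l\mu_l$ with $u_l\in\{\pm1,\pm i\}$ and not
  necessarily distinct monomials $\mu_l$. Choose $N\geq e$ with
  $2^N\geq Ln^{|\mu_l|}$ for all $l$. After the reset, do the following for
  each $l$: set $x$ to $1$, halve it $N$ times, multiply it by $u_l$ and by
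  the letters of $\mu_l$ from right to left, and add it to $y$. During
  these steps, both registers have norm at most $1$ at $T$. Now
  $y=2^{e-N}p$, and we double it $N-e$ times.
\end{proof}

Our identities will be compatible, in the sense of~\cite{RRH,CHRR}, with a
quiver that has two vertices, finitely many loops at each of them, and one
edge in each direction. All edges have distinct labels, and $t_1,\dots,t_d$
are loops at the first vertex.
\begin{center}
  \begin{tikzpicture}
    \node (a) at (0,0) {$\bullet$};
    \node (b) at (3,0) {$\bullet$};
    \path[->] (a) edge [bend left=20] node [above] {$v$} (b);
    \path[->] (b) edge [bend left=20] node [below] {$w$} (a);
    \path[->] (a) edge [loop left] node {$t_j,\dots$} (a);
    \path[->] (b) edge [loop right] node {$\tilde{t}_j,x,y,\dots$} (b);
  \end{tikzpicture}
\end{center}
We call a finite set $F$ of such identities a \emph{two-vertex system}. A
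tuple $T$ on a Banach space $E$ \emph{extends} to $F$ if there is a
representation of the quiver by Banach spaces and bounded operators that
satisfies $F$, assigns $E$ to the first vertex, and assigns $T_j$ to $t_j$.

\begin{proposition}\label{prop:system}
  For every partial computable sequence $(p_n)_{n\geq1}$ in $\DD\Span{t}$,
  there are a two-vertex system $F$ and a countable set $\Omega$ such that
  the following holds for all tuples $T$ on any Banach space $E$.
  \begin{enumerate}
  \item If $T$ extends to $F$, then $\|p_n(T)\|$ grows at most
    polynomially.
  \item If $\|p_n(T)\|$ is bounded, then $T$ extends to $F$ with
    $\ell^2(\Omega;E)$ at the second vertex.
  \end{enumerate}
\end{proposition}

\begin{proof}
  First, we assign an instruction $\iota_\omega$ to each
  $\omega=(n,s)\in\Omega_0$. Suppose that the computation of $p_n$ halts
  after exactly $h$ steps and that Lemma~\ref{lem:program}, applied to $n$
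  and $p_n$, gives $r$ instructions. We place them, in their order of
  execution, at $s=h+r-1,\dots,h+1,h$. All other points with $s\geq0$ get
  wait, including those with undefined $p_n$. Odd negative $s$ get reset,
  and along the even negative $s$ we run periodically through all
  instructions. The map $\omega\mapsto\iota_\omega$ is computable, since
  only $s$ steps of the computation of $p_n$ matter. So, each set
  $\Omega_\iota:=\{\omega\ |\ \iota_\omega=\iota\}$ is decidable and
  infinite.

  Let $\nu(n,s):=(n,s+1)$ and consider the recurrence
  \begin{equation}\label{equ:recurrence}
    (x_\omega,y_\omega)=\iota_\omega(T;x_{\nu\omega},y_{\nu\omega}),
    \qquad\omega\in\Omega_0,
  \end{equation}
  for operators $x_\omega,y_\omega$ on $E$. Since programs start with
  reset, every solution of~\eqref{equ:recurrence} satisfies
  $y_{(n,0)}=p_n(T)$ whenever $p_n$ is defined.

  Next, we choose computable permutations $\sigma_0,\sigma_1$ of $\Omega_0$
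  with $\sigma_b(n,0)=(2n+b,0)$. They exist because domain and range of the
  prescribed parts have infinite decidable complements. For each
  instruction $\iota$, we also choose a computable permutation $\rho_\iota$
  having $\Omega_\iota$ as one orbit. We have $(n,0)=\gamma_no$ for a
  product $\gamma_n$ of $\lfloor\log_2n\rfloor$ factors
  $\sigma_0,\sigma_1$. Hence, $\nu,\sigma_0,\sigma_1$, and the $\rho_\iota$
  generate a transitive group. Let $\Gamma$ and $\Omega$ be given by
  Lemma~\ref{lem:group}, and regard these permutations as elements of
  $\Gamma$. We fix a finite monoid presentation of $\Gamma$ on a set
  $\Sigma$ that contains them and their inverses, and we write elements of
  $\Gamma$ as words over $\Sigma$. Let $\Delta$ be a finite generating set
  of the stabilizer of $o$, and choose $\beta_\iota\in\Gamma$ with
  $\beta_\iota o\in\Omega_\iota$.

  The loops at the second vertex are labelled by
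  $\tilde{t}_1,\dots,\tilde{t}_d,x,y$, the elements of $\Sigma$, and one
  letter $e_\iota$ for each instruction. The system $F$ consists of the
  defining relations of $\Gamma$ and the following identities, for all $j$,
  $g\in\Sigma$, $\delta\in\Delta$, and~$\iota$:
  \begin{gather}
    \tilde{t}_jg=g\tilde{t}_j,\qquad w\tilde{t}_j=t_jw,\qquad wv=1,\qquad
    \delta v=v,\qquad w\delta=w,\label{equ:F1}\\
    e_\iota\rho_\iota=\rho_\iota e_\iota,\qquad
    w\beta_\iota^{-1}e_\iota=w\beta_\iota^{-1},\label{equ:F2}\\
    e_\iota\cdot(x,y)=e_\iota\cdot\iota(\tilde{t};\nu^{-1}x\nu,\nu^{-1}y\nu).
    \label{equ:F3}
  \end{gather}
  The last line is read componentwise.

  To prove Point 1, take a representation satisfying $F$ and denote its
  operators by their labels. For $\omega=\gamma o\in\Omega_0$, the
  operators $v_\omega:=\gamma v$ and $w_\omega:=w\gamma^{-1}$ do not depend
  on the choice of $\gamma\in\Gamma$, by~\eqref{equ:F1}. They satisfy
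  \[
   w_\omega v_\omega=1,\qquad w_\omega\tilde{t}_j=T_jw_\omega,\qquad
   \nu v_\omega=v_{\nu\omega},\qquad w_\omega\nu^{-1}=w_{\nu\omega}.
  \]
  Every $\omega\in\Omega_\iota$ has the form $\rho_\iota^s\beta_\iota o$
  with $s\in\ZZ$, so~\eqref{equ:F2} gives
  \[
   w_\omega e_\iota=w\beta_\iota^{-1}e_\iota\rho_\iota^{-s}=w_\omega.
  \]
  Multiplying~\eqref{equ:F3} by $w_\omega$ from the left and by $v_\omega$
  from the right, we see that $x_\omega:=w_\omega xv_\omega$ and
  $y_\omega:=w_\omega yv_\omega$ solve~\eqref{equ:recurrence}. Therefore,
  \begin{equation}\label{equ:output}
    p_n(T)=w\gamma_n^{-1}y\gamma_nv.
  \end{equation}
  The right hand side is a product of at most $3+2\log_2n$ operators from a
  fixed finite set, so its norm grows at most polynomially.

  For Point 2, we solve~\eqref{equ:recurrence} by putting $(0,0)$ at all
  $(n,s)$ with $s\geq h+r$, or with $s\geq0$ if $p_n$ is undefined, and by
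  applying the recurrence for decreasing~$s$. This solution is bounded.
  Indeed, for $s<0$ only $(0,0)$ and $(1,0)$ occur. For $s\geq0$ and
  $n\geq\|T\|$, Lemma~\ref{lem:program} applies, and each of the finitely
  many remaining $n$ contributes finitely many values. On
  $\ell^2(\Omega;E)$, we let $\Gamma$ act by
  $(\gamma\varphi)(\omega):=\varphi(\gamma^{-1}\omega)$ and $\tilde{t}_j$
  by $T_j$ in every coordinate. We let $v$ be the inclusion at $o$, $w$ the
  evaluation at $o$, and $e_\iota$ the multiplication by the indicator
  function of $\Omega_\iota$. Finally, $x$ and $y$ are the diagonal
  operators with entries $x_\omega$ and $y_\omega$ on $\Omega_0$ and zero
  elsewhere. Then, \eqref{equ:F1} and~\eqref{equ:F2} hold. Since
  $\nu^{-1}x\nu$ and $\nu^{-1}y\nu$ are diagonal with entries
  $x_{\nu\omega}$ and $y_{\nu\omega}$, also~\eqref{equ:F3} holds,
  by~\eqref{equ:recurrence}.
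\end{proof}

There is a gap between the two conditions in this proposition, and it
treats only a single sequence. Both issues are resolved by further
auxiliary operators.

\begin{theorem}\label{thm:construction}
  For every test family, there is a two-vertex system $F$ such that a tuple
  on any Banach space passes the test family if and only if it extends
  to~$F$. Moreover, $D(F)$ is the set of tuples in $\BH^d$ that pass it, so
  every tempered set is Diophantine. If the test family has rational
  coefficients, then $F$ can be chosen with integer coefficients.
\end{theorem}

\begin{proof}
  We add three loops $z,c,c'$ at the first vertex. Let
  $\lambda_{k,n}\in\mathbb{Q}[z]$ be the interpolation polynomial with
  value $1$ at $1,\dots,k$ and value $0$ at $k+1,\dots,k+n$. Whenever
  $p_{k,n}$ is defined, we put $\ell:=\lceil\log_2(k+n)\rceil$ and
  \[
   q_{k,n}:=c^\ell\lambda_{k,n}(z)\,p_{k,n},\qquad
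   q'_{k,n}:=c^\ell(k+n)^k\big(1-\lambda_{k,n}(z)\big).
  \]
  Ordering all pairs $(k,n)$ by $k+n$, we arrange these polynomials into
  one partial computable sequence in which both have index at most
  $(k+n)^2$. We replace its $r$-th term by a polynomial over $\DD$ that
  differs from it by at most $1$ on all tuples of norm at most $r$. At any
  fixed tuple, this changes the sequence by a bounded amount. Let $F$
  consist of $c'c=1$ and the system that Proposition~\ref{prop:system}
  gives for the resulting sequence in the letters $t,z,c$.

  Assume that $T$ passes the test family with exponent $a$. We assign the
  scalars $a,2^{-a},2^a$ to $z,c,c'$, so that
  $\|c^\ell\|\leq(k+n)^{-a}$. If $k\geq a$, then $\lambda_{k,n}(a)=1$, so
  $q_{k,n}$ has norm at most $1$ and $q'_{k,n}$ vanishes. If
  $k<a\leq k+n$, then $\lambda_{k,n}(a)=0$, so $q_{k,n}$ vanishes and
  $q'_{k,n}$ has norm at most $1$. Only finitely many pairs remain. Hence,
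  $T$ extends to $F$ by Point 2 of Proposition~\ref{prop:system}.

  Conversely, assume that $T$ extends to $F$. By Point 1, the norms of
  $q_{k,n}$ and $q'_{k,n}$ are polynomially bounded in $k+n$, and so is the
  norm of $(c')^\ell$. Multiplying by $(c')^\ell$ from the left, we find an
  integer $b\geq1$ with
  \[
   \|\lambda_{k,n}(z)\,p_{k,n}(T)\|\leq(k+n)^b\quad\text{and}\quad
   \|1-\lambda_{k,n}(z)\|\leq(k+n)^{b-k}.
  \]
  For $k\geq b+1$, the second bound is at most $1/2$, so $\lambda_{k,n}(z)$
  has an inverse of norm at most $2$. Then,
  $\|p_{k,n}(T)\|\leq(k+n)^{b+1}$, and $T$ passes with $a=b+1$.

  A solution of $F$ is a representation with $H$ at both vertices, and
  $\ell^2(\Omega;H)\cong H$. This proves the statement on $D(F)$. For
  rational coefficients, we approximate over $\ZZ[1/2]$, omit the
  instruction $(ix,y)$, and clear denominators in~\eqref{equ:F3}.
\end{proof}

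\begin{example}
  By Example~\ref{ex:tests}, the properties (S1) and (S3) are expressed by
  finitely many identities with integer coefficients. The same holds for
  nilpotency of unspecified order and for the graph of the exponential
  function. Likewise, there is a finite system with integer coefficients
  that is solvable in $\BH$ and whose solutions all have $\pi\cdot1$ as
  their first component.
\end{example}

\section{Seminorms of a system}
\label{sec:seminorms}

We now start from a finite set $F\subseteq\KX$ and describe the hull of
$D(F)$ by a scale. Adding an unused letter if necessary, we assume
$m:=|X|\geq2$. For $h=\sum_\mu c_\mu\mu\in\CC\Span{X}$ and $k\geq1$, we set
\[
 |h|_k:=\Big(\sum_\mu|c_\mu|^2k^{2|\mu|}\Big)^{1/2},
\]
and we denote by $\mathcal{H}_k$ the Hilbert space obtained by completion.
These norms define the topology of Taylor's free entire
functions~\cite{Taylor}. Since $\sum_\mu m^{-2|\mu|}\leq2$, the
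Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:evaluation}
  \|h(A)\|\leq2|h|_k\qquad\text{whenever }\|A\|\leq k/m.
\end{equation}
On $\Kt$, we define the scale
\[
 N_k(p):=\inf\{|h|_k\ |\ h\in\KX,\ h-p\in(F)\}.
\]
The following lemma is a quantitative form of the known nuclearity of free
entire functions, cf.~\cite{Pirkovskii}.

\begin{lemma}\label{lem:nuclear}
  The scale $(|\cdot|_k)$ on $\KX$ is computable and nuclear. The scale
  $(N_k)$ on $\Kt$ is nuclear.
\end{lemma}

\begin{proof}
  Computability is clear. Given $k$ and $\delta$, choose an integer
  $b>1/\delta$ and let $l:=km^b$. For $0<\eps\leq1$, let $j$ be minimal
  with $m^{-bj}\leq\eps/4$. If $|h|_l\leq1$, then deleting the monomials of
  length at least $j$ changes $h$ by at most $(k/l)^j\leq\eps/4$ w.r.t.\
  $|\cdot|_k$. So, a set as in Definition~\ref{def:scale} gives equally
  many points, pairwise more than $\eps/2$ apart, in the unit ball of a
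  complex normed space of dimension less than $m^j\leq m(4/\eps)^{1/b}$.
  By comparing volumes, there are at most $(1+4/\eps)^{2m^j}$ such points.
  The logarithm of this number is $O(\eps^{-\delta})$.

  For $(N_k)$, lift each $p$ with $N_l(p)\leq1$ to some $h\in p+(F)$ with
  $|h|_l\leq2$. Distances of the lifts w.r.t.\ $|\cdot|_k$ are at least the
  original distances w.r.t.\ $N_k$, and we apply the first part to the
  elements $h/2$.
\end{proof}

The proof of the next proposition uses the shift realization of a
noncommutative power series, cf.~\cite{Fliess}, on a weighted sequence
space.

\begin{proposition}\label{prop:hull}
  Let $F\subseteq\KX$ be finite.
  \begin{enumerate}
  \item A tuple $T\in\BH^d$ lies in the hull of $D(F)$ if and only if it is
    continuous for $(N_k)$.
  \item If $N_k$ is not identically zero, there is $T\in D(F)$ with
    $N_k(p)\leq\|p(T)\|$ for all $p\in\Kt$.
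  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $A$ be a solution of $F$ and let $k\geq m\|A\|$. If $h-p\in(F)$, then
  $p(A)=h(A)$, so~\eqref{equ:evaluation} gives $\|p(A)\|\leq2N_k(p)$.
  Hence, all tuples in the hull are continuous.

  Conversely, assume $\|p(T)\|\leq KN_k(p)$ for all $p$. For $p\in\Kt$ and
  $g\in(F)$, we have $\|p(T)\|\leq K|p+g|_k$. So, $\Theta(p+g):=p(T)$ is a
  well-defined bounded map on $\Kt+(F)$. Since $\K$ is dense in $\CC$, it
  extends to a complex linear map on the closure of this space in
  $\mathcal{H}_k$. We extend it by zero on the orthogonal complement. Then,
  $\Theta$ vanishes on $(F)$ and $\|\Theta(\mu)\|\leq Kk^{|\mu|}$ for all
  $\mu\in\Span{X}$.

  Let $G$ be the separable Hilbert space of all maps
  $\varphi:\Span{X}\to H$ that satisfy
  \[
   \|\varphi\|^2:=\sum_\mu\|\varphi(\mu)\|^2(mk)^{-2|\mu|}<\infty
  \]
  and whose linear extension vanishes on $(F)$. For $x\in X$, the formula
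  $(A_x\varphi)(\mu):=\varphi(\mu x)$ defines an operator on $G$ of norm at
  most $mk$. We have $(h(A)\varphi)(\mu)=\varphi(\mu h)$ for all $h\in\KX$,
  so $A$ satisfies $F$. The formulas $(V\xi)(\mu):=\Theta(\mu)\xi$ and
  $W\varphi:=\varphi(1)$ define bounded operators $V:H\to G$ and $W:G\to H$
  with
  \[
   Wp(A)V=\Theta(p)=p(T)\qquad\text{for all }p\in\Kt.
  \]
  In particular, $WV=1$ and $G\neq0$. Hence, the amplification of $A$ gives
  an element of $D(F)$ that dominates $T$.

  For Point 2, let $J$ be the closure of $(F)$ in $\mathcal{H}_k$. Left
  multiplication by a letter is bounded on $\mathcal{H}_k$ and preserves
  $J$. The induced tuple $A$ on $\mathcal{H}_k/J$ satisfies $F$, and
  \[
   N_k(p)=\dist(p,J)=\|p(A)(1+J)\|\leq\|p(A)\|.
  \]
  The quotient is nonzero by assumption, so we can amplify.
\end{proof}

This already gives an obstruction, which does not need heredity.

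\begin{corollary}\label{cor:montel}
  Let $\PP$ be Diophantine and let $(q_n)$ be a sequence in $\Kt$. If
  $(q_n(T))_n$ is bounded for every $T\in\PP$, then it is relatively
  compact in the norm topology for every $T\in\PP$.
\end{corollary}

\begin{proof}
  Let $\PP=D(F)$. By Point 2 of Proposition~\ref{prop:hull}, $(q_n)$ is
  bounded w.r.t.\ every $N_l$. By Lemma~\ref{lem:nuclear}, it is totally
  bounded w.r.t.\ every $N_k$. By Point 1, every $T\in\PP$ is continuous,
  so $(q_n(T))_n$ is totally bounded.
\end{proof}

\begin{example}\label{ex:powerbounded}
  We finish the running example. Distinct powers of the bilateral shift are
  at distance at least $\sqrt2$. By Corollary~\ref{cor:montel} with
  $q_n=t^n$, every Diophantine set containing this shift also contains an
  operator with unbounded powers. So, (S2) is not Diophantine, and neither
  is similarity to a contraction or to a unitary operator.

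  With adjoints, (S2) can be expressed. It suffices to apply
  Proposition~\ref{prop:system} to $p_n=t^n$ and to add $g^*g=1$ for
  $g\in\Sigma$. These identities hold in the representation constructed
  there, and they make the right hand side of~\eqref{equ:output} bounded.
\end{example}

\section{Selection of tests}
\label{sec:tests}

By Proposition~\ref{prop:hull}, membership in the hull means that $T$ is
bounded on the unit ball of some $N_k$. The open unit ball can be
enumerated, but this does not yield a test family, since
Definition~\ref{def:tempered} tolerates a factor $n^a$ at the $n$-th test.
In this section, we use nuclearity to select so few tests that this factor
does no harm.

\begin{proposition}\label{prop:selection}
  Let $(|\cdot|_k)$ be a computable nuclear scale on $U$. Then, there is a
  partial computable family $(u_{k,n})_{k,n\geq1}$ in $U$ with
  $|u_{k,n}|_k\leq1$ and the following property. For every $k$, there are
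  $l$ and $K$ such that each $u\in U$ with $|u|_l<1$ is a finite linear
  combination
  \[
   u=\sum_nc_nu_{k,n}\qquad\text{with}\qquad\sum_n|c_n|\,n^k\leq K.
  \]
\end{proposition}

Since we do not assume that $l$ can be computed from $k$, we run
Procedure~\ref{proc:selection} for all pairs $l\geq k$. It uses the
precisions $\eps_0:=1$ and $\eps_j:=2^{-2^j}$ for $j\geq1$, and one list
$L_j$ for each $j\geq1$. A \emph{signed sum} of a list is a linear
combination of its entries with coefficients in $\{0,1,-1\}$. Given $u$ and
a signed sum $s$ of $L_j$, we compute $|u-s|_k$ with error less than
$\eps_j/4$, and we \emph{accept} $s$ if the result is at most $3\eps_j/4$.
Thus, $|u-s|_k<\eps_j$ if $s$ is accepted, and $|u-s|_k>\eps_j/2$
otherwise.

\begin{algorithm}
  \caption{Selection of tests for a pair $l\geq k$}
  \label{proc:selection}
  \begin{algorithmic}[1]
    \REQUIRE a computable enumeration $v_1,v_2,\dots$ of $\{u\in U\ |\ |u|_l<1\}$, possibly with repetitions
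    \ENSURE elements $u_{k,n}$ for indices $n$ of the form $2^l3^j(6e+1)$
    \STATE all lists $L_j$ are empty
    \FOR{$r=1,2,\dots$}
    \STATE $u:=v_r$; $j:=1$
    \WHILE{$j\leq r$ \AND some signed sum $s$ of $L_j$ is accepted for $u$}
    \STATE $u:=u-s$; $j:=j+1$
    \ENDWHILE
    \IF{$j\leq r$}
    \STATE append $u$ to $L_j$; $e:=$ the length of $L_j$
    \ELSE
    \STATE $e:=0$
    \ENDIF
    \STATE output $u_{k,n}:=u/\eps_{j-1}$, where $n:=2^l3^j(6e+1)$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
  The index $n$ determines $l$, $j$, and $e$, and $e=0$ occurs only for
  $j=r+1$. So, no index is used twice and the family is partial computable.
  Whenever $u$ reaches stage $j$, we have $|u|_k<\eps_{j-1}$, which for
  $j=1$ follows from $l\geq k$. Hence, $|u_{k,n}|_k\leq1$.

  Now, we fix $k$, set $\delta:=1/(36(k+1))$, and take $l$ and $c$ as in
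  Definition~\ref{def:scale}. For the run with this pair, let $b_j-1$ be
  the number of elements ever appended to $L_j$, and let
  $R_j:=b_1\cdots b_j$ with $R_0:=1$. We show by induction on $j$ that every
  $u$ reaching stage $j$ satisfies $|u|_l\leq R_{j-1}$ and that $b_j$ is
  finite. The first assertion holds for $j=1$, and both assertions for $j$
  imply the first one for $j+1$ by the triangle inequality.

  So, assume the first assertion for $j$, and consider the first $N\geq1$
  entries of $L_j$ and the $2^N$ sums over their subsets. Up to sign, the
  difference of the sums over two distinct subsets has the form $u-s$,
  where $u$ is an entry and $s$ is a signed sum of earlier entries. Since
  $s$ was not accepted for $u$, the subset sums are pairwise more than
  $\eps_j/2$ apart w.r.t.\ $|\cdot|_k$. They have size at most $NR_{j-1}$
  w.r.t.\ $|\cdot|_l$. As in the usual counting argument for dissociated
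  sets, nuclearity now gives
  \[
   N\leq c\,(2NR_{j-1}/\eps_j)^\delta.
  \]
  Since $\delta\leq1/2$, we get $N\leq c^2(2R_{j-1}/\eps_j)^{2\delta}$.
  This completes the induction and shows
  \[
   b_j\leq c_1(R_{j-1}/\eps_j)^{2\delta}
  \]
  with $c_1$ independent of $j$. For $a_j:=2^{-j}\log_2R_j$, it follows
  that
  \[
   a_j\leq\tfrac{1+2\delta}{2}\,a_{j-1}+2\delta+2^{-j}\log_2c_1.
  \]
  As $(1+2\delta)/2\leq3/4$, we obtain $\limsup_ja_j\leq8\delta$. Hence,
  $b_j\leq R_j=O(\eps_j^{-9\delta})$, and by the choice of $\delta$,
  \begin{equation}\label{equ:lists}
    b_j^{k+1}=O(\eps_j^{-1/4}).
  \end{equation}

  Each $v_r$ is the sum of the signed sums subtracted in line 5 and of the
  final value of $u$. So, it is a finite linear combination of outputs, in
  which an output of stage $j$ has coefficient $0$ or $\pm\eps_{j-1}$.
  Stage $j$ has at most $b_j$ outputs, and their indices are at most
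  $2^l3^j\cdot6b_j$. Therefore,
  \[
   \sum_n|c_n|\,n^k\leq\sum_{j\geq1}\eps_{j-1}\,b_j\,(2^l3^j\cdot6b_j)^k=:K.
  \]
  For $j\geq2$, we have $\eps_{j-1}=\eps_j^{1/2}$. By~\eqref{equ:lists},
  the $j$-th term is $O(3^{jk}\eps_j^{1/4})$, so $K$ is finite.
\end{proof}

\begin{corollary}\label{cor:tempered}
  Let $(|\cdot|_k)$ be a computable nuclear scale on $U$ and let
  $u\mapsto p_u$ be a computable linear map from $U$ to $\Kt$. Then, the
  following set is tempered:
  \[
   \{T\in\BH^d\ |\ \exists k,K\ \forall u\in U:\ \|p_u(T)\|\leq K|u|_k\}.
  \]
\end{corollary}

\begin{proof}
  Let $p_{k,n}$ be the image of the element $u_{k,n}$ from
  Proposition~\ref{prop:selection}. If $T$ lies in the set, with constants
  $k_0$ and $K$, then $\|p_{k,n}(T)\|\leq K$ for all $k\geq k_0$. So, $T$
  passes. Conversely, let $T$ pass with exponent $a$. Then,
  \[
   \|p_{a,n}(T)\|\leq(a+n)^a\leq(2a)^an^a.
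  \]
  With $l$ and $K$ given by Proposition~\ref{prop:selection} for $k=a$, we
  get $\|p_u(T)\|\leq(2a)^aK$ whenever $|u|_l<1$. Scaling by rational
  numbers, we conclude $\|p_u(T)\|\leq(2a)^aK|u|_l$ for all $u$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
  The hull of every Diophantine subset of $\BH^d$ is tempered.
  Consequently, for every hereditary set $\PP\subseteq\BH^d$, we have
  \[\PP\text{ is Diophantine}\iff\PP\text{ is tempered}.\]
\end{theorem}

\begin{proof}
  Let $F\subseteq\KX$ be finite. The space
  \[
   U:=\{(p,h)\in\Kt\times\KX\ |\ h-p\in(F)\}
  \]
  is recursively enumerable. By Lemma~\ref{lem:nuclear},
  $|(p,h)|_k:=|h|_k$ is a computable nuclear scale on it. For the map
  $(p,h)\mapsto p$, the set in Corollary~\ref{cor:tempered} consists of the
  tuples that are continuous for $(N_k)$. By Proposition~\ref{prop:hull},
  this is the hull of $D(F)$, which therefore is tempered. A hereditary set
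  is its own hull, and the remaining implication is
  Theorem~\ref{thm:construction}.
\end{proof}

For properties given by computable seminorms, there is no need to find a
test family by hand.

\begin{theorem}\label{thm:nuclear}
  Let $(M_k)$ be a computable scale on $\Kt$ and let $\PP\subseteq\BH^d$ be
  the set of tuples that are continuous for it. If $(M_k)$ is nuclear, then
  $\PP$ is Diophantine. If the scale is generated by tuples
  $T^{(1)},T^{(2)},\ldots\in\BH^d$, in the sense that
  $M_k(p)=\max_{j\leq k}\|p(T^{(j)})\|$, then
  \[\PP\text{ is Diophantine}\iff(M_k)\text{ is nuclear}.\]
\end{theorem}

\begin{proof}
  The first statement follows from Corollary~\ref{cor:tempered} with
  $U=\Kt$ and from Theorem~\ref{thm:construction}. For the second, let
  $\PP=D(F)$. All $T^{(j)}$ lie in $\PP$. So, by Point 1 of
  Proposition~\ref{prop:hull}, every $M_k$ is bounded by a multiple of some
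  $N_l$. By Point 2 and the definition of $\PP$, every $N_l$ is bounded by
  a multiple of some $M_k$. Hence, the two scales are equivalent, and
  $(M_k)$ is nuclear by Lemma~\ref{lem:nuclear}.
\end{proof}

For instance, the norms of $C^k([-1,1])$ form a computable scale on
$\K[t]$, which is nuclear since $C^\infty([-1,1])$ is a nuclear space. So,
having a continuous $C^\infty([-1,1])$ functional calculus is a Diophantine
property.

\section{Scalar solutions}
\label{sec:scalars}

In this section, we regard $t_1,\dots,t_d$ as complex parameters and ask
for which of their values a system is solvable. No heredity is assumed. We
identify $\CC^d$ with $\RR^{2d}$ via $z_j=x_j+ix_{d+j}$.

\begin{definition}
  A set $S\subseteq\CC^d$ is an \emph{effective $F_\sigma$ set} if
  $S=\bigcup_{k\geq1}S_k$, where an algorithm enumerates, given $k$, open
  balls with rational centres and radii whose union is the complement of
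  $S_k$.
\end{definition}

\begin{theorem}\label{thm:scalars}
  A set $S\subseteq\CC^d$ has the form
  \[
   S=\{z\in\CC^d\ |\ (z_1\cdot1,\dots,z_d\cdot1)\in\PP\}
  \]
  for some Diophantine set $\PP\subseteq\BH^d$ if and only if it is an
  effective $F_\sigma$ set.
\end{theorem}

\begin{proof}
  Let $\PP=D(F)$ and $X':=X\setminus\{t_1,\dots,t_d\}$. For $g\in\KX$, let
  $g_z\in\CC\Span{X'}$ be obtained by substituting $z$ for $t$. We claim
  that
  \begin{equation}\label{equ:scalars}
    z\in S\iff\exists k\ \forall g\in(F):\ |1-g_z|_k\geq1/k.
  \end{equation}
  If $A$ is a solution with $A_{t_j}=z_j\cdot1$, then $(1-g_z)(A)=1$, so
  $|1-g_z|_k\geq1/2$ for all $k\geq m\|A\|$ by~\eqref{equ:evaluation}.
  Conversely, let $k$ be as in~\eqref{equ:scalars}. In the completion of
  $\CC\Span{X'}$ w.r.t.\ $|\cdot|_k$, the closure of
  $\{g_z\ |\ g\in(F)\}$ is a complex subspace that is invariant under left
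  multiplication by letters and does not contain $1$. On the quotient, left
  multiplication by the letters of $X'$ and the scalars $z_j$ satisfy $F$.
  By amplification, $z\in S$. This proves~\eqref{equ:scalars}. For fixed
  $k$ and $g$, the condition $|1-g_z|_k^2<1/k^2$ is a strict polynomial
  inequality on $\RR^{2d}$ with rational coefficients. As $(F)$ is
  recursively enumerable, $S$ is an effective $F_\sigma$ set.

  Now, let $S=\bigcup_kS_k$ be an effective $F_\sigma$ set. Let $B_{k,r}$
  be the ball listed for $k$ in step $r$, or the empty set if there is
  none. The function
  \[
   \psi_k(x):=\sum_{r\geq1}2^{-r}\min\big(1,\dist(x,\RR^{2d}\setminus B_{k,r})\big)
  \]
  is computable uniformly in $k$, takes values in $[0,1]$, is
  $1$-Lipschitz, and has zero set $S_k$. Using Bernstein and Taylor
  polynomials, we compute polynomials $q_{k,n}$ and $r_n$ with rational
  coefficients such that
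  \begin{align*}
    |q_{k,n}(x)-2^n\psi_1(x)\cdots\psi_k(x)|&\leq1&&\text{for }x\in[-k-n,k+n]^{2d},\\
    |r_n(\zeta)-\cos(n\zeta)|&\leq1&&\text{for }\zeta\in\CC,\ |\zeta|\leq n.
  \end{align*}
  We regard them as noncommutative polynomials by ordering the variables. A
  complex number passes $(r_n)$ if and only if it is real, and a point of
  $\RR^{2d}$ passes $(q_{k,n})$ if and only if it lies in $S$.

  Let $\PP$ be the set of all $T$ for which there are commuting operators
  $Y_1,\dots,Y_{2d}$ such that $T_j=Y_j+iY_{d+j}$ for all $j\leq d$, each
  $Y_j$ passes $(r_n)$, and $Y$ passes $(q_{k,n})$. By
  Theorem~\ref{thm:construction}, $\PP$ is Diophantine. If $z\in S$, then
  scalar $Y_j$ show that $z\cdot1\in\PP$. Conversely, let $z\cdot1\in\PP$
  and let $\chi$ be a character of the commutative unital Banach algebra
  generated by the $Y_j$. Since $\chi$ is contractive, the point
  $x:=\chi(Y)$ passes the same tests as $Y$. Hence, $x$ is real and lies in
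  $S$. Finally, $x_j+ix_{d+j}=\chi(z_j\cdot1)=z_j$, so $z\in S$.
\end{proof}

\begin{remark}
  The real line, the open and the closed unit disc, the unit circle, and
  the Mandelbrot set are effective $F_\sigma$ sets, and so is every
  $\Sigma^0_2$ set of integers. Boundedness of the operators is essential
  for this richness. A system is solvable by linear maps on some nonzero
  complex vector space if and only if the ideal it generates over $\CC$ is
  proper. The set of parameters for which this holds is invariant under all
  automorphisms of $\CC$ over $\K$, so it cannot even distinguish $\pi$
  from $e$.
\end{remark}

\section{Summary and discussion}

By Theorem~\ref{thm:main}, a hereditary property of operators on $H$ can be
expressed by finitely many identities over $\mathbb{Q}(i)$ exactly if it is
tempered. To show that a given property can be expressed, one can either
write down a test family, as in Example~\ref{ex:tests}, or exhibit a
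computable nuclear scale and apply Theorem~\ref{thm:nuclear}. In both
cases, the identities are compatible with a quiver with two vertices and
distinct labels, so they are admissible assumptions in the framework
of~\cite{RRH,CHRR}. To show that a property cannot be expressed, one can
use Corollary~\ref{cor:montel}, Theorem~\ref{thm:nuclear}, or
Theorem~\ref{thm:scalars}.

For Diophantine sets that are not hereditary, we have determined the
possible hulls and the possible sets of scalar points. Moreover, the
solution set of $f_1,\dots,f_r$ is tempered, as one sees by listing the
polynomials $2^nf_j$. So, Theorem~\ref{thm:construction} implies the
following.

\begin{corollary}
  A subset of $\BH^d$ is Diophantine if and only if it is a projection of a
  tempered subset of $\BH^{d'}$ for some $d'\geq d$.
\end{corollary}

We do not have a description of all Diophantine sets that avoids auxiliary
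operators. We have also made no attempt to keep the systems small, and the
use of Higman's theorem makes them far too large for computations. It would
be useful to find short systems for specific properties, such as (S1) or
the graph of the exponential function. Finally, the second space in
Theorem~\ref{thm:construction} is infinite-dimensional even if $T$ is a
tuple of matrices. Which properties of matrices can be expressed with
auxiliary matrices of arbitrary finite size is a separate question.

\end{document}
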